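\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EG}{$\widetilde{\text{EG}}$}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Online Mirror Descent beyond Uniform Relative Smoothness, With Applications to Exponentiated Gradient and Fast Learning of Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the losses in an online convex optimization problem are self-concordant barriers, $L$-smooth relative to a regularizer. Tsai, Cheng, and Li bounded the regret of online mirror descent by $2\sqrt{TLD}+LD$, where $T$ is the horizon and $D$ bounds the Bregman divergence from the initial point. We replace $L$ in the leading term by the smoothness parameter $K$ on the sublevel set of the \emph{initial point}. Elsewhere, the parameter may grow as any concave function of the exponentiated loss. We also weaken self-concordance to exp-concavity. Matching lower bounds show that, among power laws, linear growth is the exact threshold for dimension-free $\sqrt T$ regret. There are two applications, in which $d$ denotes the dimension.
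\begin{enumerate}
\item In online portfolio selection, the optimally tuned \EG{} algorithm of Helmbold et al.\ has worst-case regret $\Theta(\sqrt{Td\log d})$ for $T\ge d\log d$. The best previous bound was $\tilde O(T^{2/3}d^{1/3})$.
\item In online learning of quantum states with the logarithmic loss, a randomized algorithm attains $O(\sqrt{Td})$ regret in $\tilde O(d^2)$ amortized time per round, for all $T\ge d$. This time is nearly linear in the input size. Earlier algorithms with $\tilde O(\sqrt{Td})$ regret diagonalize a matrix in every round.
\end{enumerate}
\end{abstract}

\section{Introduction}\label{sec_intro}

Online portfolio selection (OPS) is the standard example of online convex optimization with unbounded gradients. With $d$ assets and $T$ rounds, the optimal regret $O(d\log T)$ is attained by the universal portfolio \citep{Cover}, by VB-FTRL \citep{JOG}, and by a recent method that takes $O(d^5)$ time per round \citep{JSS}. When $d$ is large, methods with $\tilde O(d)$ time per round remain of interest. The barrier subgradient method \citep{Nesterov}, Soft-Bayes \citep{OLL}, and LB-OMD \citep{TCL} are of this kind, and have $\tilde O(\sqrt{Td})$ regret. An older one, \EG{} \citep{HSSW}, has appeared to be worse: its original bound is $\tilde O(T^{3/4}d^{1/2})$, and the best bound we know of is $\tilde O(T^{2/3}d^{1/3})$ \citep{TCL}.

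The last bound comes from the main theorem of Tsai, Cheng, and Li \citep{TCL}. If the losses are $1$-self-concordant barriers and $L$-smooth relative to $h$, that theorem says that online mirror descent (OMD) with learning rate $\eta<1/L$ satisfies
\begin{equation}\label{eq_old}
R_T(x)\le \frac{D_h(x,x_1)}{\eta}+\frac{TL\eta}{1-L\eta}.
\end{equation}
Every round is charged the worst-case parameter $L$. This is harmless when $h$ is the logarithmic barrier. When $h$ is bounded, as the entropy is, the logarithmic loss has to be truncated, $L$ becomes polynomial in $T$, and the $\sqrt T$ rate is lost.

In the quantum generalization of OPS, a portfolio is replaced by a $d\times d$ density matrix, with $d$ exponential in the number of qubits. Table~\ref{tab} lists the known guarantees. For $T\le d^3$, the smallest bounds are those of order $\tilde O(\sqrt{Td})$. The earlier algorithms attaining them compute an eigendecomposition in each round, although the input of a round has only $d^2$ entries.

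\begin{table}[ht]
\centering
\caption{Learning quantum states with the logarithmic loss, for $T\ge d$. Here $\omega$ is the matrix multiplication exponent; the usual routines take $O(d^3)$ time.}\label{tab}
\begin{tabular}{lll}
\hline
Algorithm & Regret & Time per round\\
\hline
Q-VB-FTRL \citep{TCXL} & $O(d^2\log T)$ & $T\,\mathrm{poly}(d)$\\
Schr\"odinger's BISONS \citep{ZAK} & $O(d^3\log^2T)$ & $\tilde O(\mathrm{poly}(d))$\\
Q-Soft-Bayes \citep{LHL} & $O(\sqrt{Td\log d})$ & $\tilde O(d^\omega)$\\
Q-LB-OMD, dual averaging \citep{TCL,TCL2} & $\tilde O(\sqrt{Td})$ & $\tilde O(d^\omega)$\\
\textbf{Q-RD-OMD (Theorem~\ref{thm_q})} & $O(\sqrt{Td})$ & $\tilde O(d^2)$, amortized\\
\hline
\end{tabular}
\end{table}

We prove the following.
\begin{enumerate}
\item The factor $L$ in the numerator of \eqref{eq_old} can be replaced by a parameter $K$ measured at the level of the initial point, and exp-concavity suffices (Theorem~\ref{thm_main}). The choice $K=L$ is always allowed, and even then the new bound is smaller than \eqref{eq_old}.
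\item No finite $L$ is needed. If the smoothness parameter grows as the power $\alpha\in[0,2]$ of the exponentiated loss, the optimal dimension-free regret has order $T^{1/2}$ for $\alpha\le1$ and $T^{\alpha/(1+\alpha)}$ for $\alpha\ge1$. OMD attains it (Corollary~\ref{cor_power} and Theorem~\ref{thm_lower}).
\item The regret of \EG{} is at most $4\sqrt{Td\log d}+d\log d$. For $T\ge d\log d$, no choice of its parameters improves this by more than a constant factor (Theorem~\ref{thm_eg}).
\item Quantum states can be learned with $O(\sqrt{Td})$ regret in $\tilde O(Td^2)$ total time and $O(d^2)$ memory (Theorem~\ref{thm_q}). The adversary may be adaptive and the measurement operators may have any rank.
\end{enumerate}

The upper bounds share one idea. Smoothness is poor only in rounds where the iterate does much worse than the initial point. By exp-concavity, such a round makes the \emph{linearized} regret against the initial point large. OMD keeps this linearized regret small, so smoothness is good on average.

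\paragraph{Notation}
The $i$-th entry of a vector $v$ is $v(i)$. The all-ones vector is $e$, and $e_i$ is the $i$-th standard basis vector. For a matrix $M$, we write $M^*$, $\|M\|$, and $\|M\|_1$ for its conjugate transpose, operator norm, and trace norm. The semidefinite order is $\preceq$. Logarithms are natural, and $d\ge2$. Running times count exact arithmetic operations, comparisons, square roots, and Gaussian samples.

\section{Related Work}

\subsection{Relative and Non-Uniform Smoothness}
Relative smoothness is due to \citep{BBT,LFN}. The work closest to ours is \citep{TCL}, whose framework we extend. Later work on the logarithmic barrier gave data-dependent bounds \citep{TLL}, with the same worst-case rate up to logarithmic factors. Regret bounds under relative Lipschitz continuity \citep{ZPSH} also use one constant for the whole domain. Smoothness that grows with the gradient norm was introduced in \citep{ZHSJ}, and has been studied in online learning \citep{XZZ} and for mirror descent \citep{Yu}. Smoothness that grows with the function value has been used in offline optimization \citep{VB}. Our condition is of the last type, but it is relative to $h$ and allows exponential growth.

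\subsection{Self-Bounding Arguments and Lower Bounds}
Bounding a stability term through the regret itself is familiar from small-loss bounds \citep{SST}. A closer precedent is the analysis of Soft-Bayes \citep{OLL}, which replaces a maximum over the experts by a sum and controls each summand through that expert's final weight. Lemma~\ref{lem_average} plays this role for general regularizers and losses. Theorem~\ref{thm_lower} uses Shtarkov's method \citep{Shtarkov}. Bernoulli models with small means appear in earlier polynomial lower bounds for the logarithmic loss \citep{BFR,WHGS}.

\subsection{Online Learning on the Set of Quantum States}
Li and Tseng \citep{LT} showed that the power of $d$ in the $O(d^2\log T)$ bound cannot be reduced. With i.i.d.\ data, mini-batching spreads the cost of an eigendecomposition over many samples \citep{TCL2}; that argument relies on averaging independent gradients. With linear losses, one can avoid eigendecompositions by playing random rank-one matrices \citep{AL,CDST}. Under the logarithmic loss, such randomization can cost a constant in every round.

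\subsection{Barrier Potentials and Inverse Maintenance}
Our quantum algorithm shifts a resolvent to keep a potential small, as in spectral sparsification \citep{BSS}. The connection of that method with mirror descent, and the removal of logarithmic factors by a change of regularizer, are explained in \citep{ALO}. Maintaining an inverse by low-rank corrections is standard in interior-point methods \citep{LS,JKLPS}. Our version combines the potential of Byrd and Nocedal \citep{BN}, greedy corrections in the spirit of Rodomanov and Nesterov \citep{RN}, and the randomly started power method \citep{KW}.

\section{Problem Formulations and Preliminaries}

\subsection{Online Convex Optimization}
Fix a convex set $\X$ in a finite-dimensional Euclidean space. In round $t$, Learner picks $x_t\in\X$. Reality sees this choice and picks a convex loss $f_t:\X\to(-\infty,\infty]$. The regret is
\[
R_T(x):=\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big),\qquad R_T:=\sup_{x\in\X}R_T(x).
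\]

\subsection{OPS and Its Quantum Generalization}
In OPS, $\X$ is the probability simplex $\Delta\subset\mathbb R^d$ and $f_t(x)=-\log\ip{a_t,x}$ for a non-zero $a_t\in\mathbb R^d_+$. Scaling $a_t$ leaves the regret unchanged, so we normalize $\|a_t\|_\infty=1$.

In the quantum generalization, $\X$ is the set $\mathcal D_d$ of Hermitian positive semidefinite $d\times d$ matrices of unit trace. The loss is $f_t(\rho)=-\log\tr(A_t\rho)$ for a non-zero $A_t\succeq0$.

\subsection{Online Mirror Descent}
Let $h$ be a Legendre function with $\X\subseteq\overline{\operatorname{dom}h}$. Put $\X^\circ:=\X\cap\operatorname{int}\operatorname{dom}h$ and $D_h(x,y):=h(x)-h(y)-\ip{\nabla h(y),x-y}$. OMD starts at $x_1\in\X^\circ$ and sets
\begin{equation}\label{eq_omd}
x_{t+1}=\argmin_{x\in\X}\ \eta\ip{g_t,x-x_t}+D_h(x,x_t),\qquad g_t:=\nabla f_t(x_t).
\end{equation}
We assume that the losses are finite and differentiable on $\X^\circ$, and that the iterates exist and lie in $\X^\circ$. The latter is automatic for compact $\X$. Define
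\[
r_t:=\ip{g_t,x_t-x_{t+1}},\qquad c_t:=r_t-\frac{D_h(x_{t+1},x_t)}{\eta}.
\]
Since $x_t$ is feasible in \eqref{eq_omd}, we have $r_t\ge c_t\ge0$. The optimality condition of \eqref{eq_omd} reads
\[
\eta\ip{g_t,x_{t+1}-x}\le D_h(x,x_t)-D_h(x,x_{t+1})-D_h(x_{t+1},x_t)
\]
for $x\in\X\cap\operatorname{dom}h$. Summing it gives the usual bound
\begin{equation}\label{eq_linear}
R_T(x)\le\sum_{t=1}^T\ip{g_t,x_t-x}\le\frac{D_h(x,x_1)}{\eta}+\sum_{t=1}^Tc_t,\qquad x\in\X .
\end{equation}

\subsection{Function Class}
We call $f$ \emph{exp-concave} if $\eu^{-f}$ is concave on $\X$. The tangent inequality for $\eu^{-f}$ then gives
\begin{equation}\label{eq_exp}
\eu^{f(x)-f(y)}\le1+\ip{\nabla f(x),x-y},\qquad x\in\X^\circ,\ y\in\X .
\end{equation}
A $1$-self-concordant barrier satisfies $\ip{\nabla f,v}^2\le\ip{v,\nabla^2f\,v}$ by definition, so it is exp-concave. The negative logarithm of a positive affine function is such a barrier.

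A function $f$ is \emph{$L$-smooth relative to $h$} if $Lh-f$ is convex on $\X^\circ$. We let this parameter depend on the sublevel set.

\begin{definition}
Let $\ell:(0,\infty)\to(0,\infty)$ be non-decreasing. A convex function $f$ has \emph{profile} $\ell$, with respect to $h$ and $x_1$, if for every $s>0$ the function $\ell(s)h-f$ is convex on
\[
\{x\in\X^\circ: f(x)\le f(x_1)+\log s\}.
\]
\end{definition}

Thus $L$-smoothness relative to $h$ corresponds to the constant profile $\ell\equiv L$. For twice differentiable functions, it suffices that
\[
\nabla^2f(x)\preceq\ell\big(\eu^{f(x)-f(x_1)}\big)\nabla^2h(x),\qquad x\in\X^\circ .
\]
Power laws arise from the usual regularizers, as the next proposition shows. Its proof is in Appendix~\ref{app_profile}.

\begin{proposition}\label{prop_profile}
Let $f(x)=-\log\ip{a,x}$ for a non-zero $a\in\mathbb R_+^d$. Let $h(x)=\sum_i\varphi(x(i))$, where $\varphi''(y)=y^{\alpha-2}$ and $\alpha\in[0,2]$. For $x\in\Delta$ with positive entries and $s=\eu^{f(x)-f(e/d)}$,
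\[
\nabla^2f(x)\preceq(ds)^\alpha\,\nabla^2h(x).
\]
If $\alpha=1$, then also $\nabla^2f(x)\preceq(\|a\|_\infty/\ip{a,x})\nabla^2h(x)$.
\end{proposition}

The values $\alpha=0,1,2$ give the logarithmic barrier, the negative Shannon entropy, and the Euclidean regularizer, respectively.

\section{Main Results}

\subsection{Online Minimization with a Smoothness Profile}

\begin{theorem}\label{thm_main}
Let the losses be exp-concave and $L$-smooth relative to $h$. Suppose that they have a concave profile $\ell$, and put $K:=\ell(1)$. For every $\eta\in(0,1/L)$ and $x\in\X$, OMD satisfies
\[
R_T(x)\le\frac{D_h(x,x_1)}{\eta}+\frac{TK\eta}{(1-L\eta)\big(1+\sqrt{1-L\eta}\big)} .
\]
In particular, let $D>0$ and $\eta=\sqrt D/(\sqrt{TK}+L\sqrt D)$. Whenever $D_h(x,x_1)\le D$,
\begin{equation}\label{eq_tuned}
R_T(x)\le2\sqrt{TKD}+LD .
\end{equation}
\end{theorem}

Taking $\ell\equiv L$ recovers \eqref{eq_old} under weaker assumptions, with its second term divided by $1+\sqrt{1-L\eta}$. The proof takes two lemmas. Define
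\[
s_t:=\eu^{f_t(x_t)-f_t(x_1)},\qquad
\psi(u):=-1-\frac{\log(1-u)}{u}=\sum_{k\ge1}\frac{u^k}{k+1}\quad(0<u<1).
\]
The first lemma shows that round $t$ depends only on the profile at $s_t$.

\begin{lemma}\label{lem_step}
With $L_t:=\min\{L,\ell(s_t)\}$, we have $c_t\le\psi(\eta L_t)$.
\end{lemma}

\begin{proof}
Relative smoothness and $L<1/\eta$ give
\[
f_t(x_{t+1})\le f_t(x_t)-r_t+LD_h(x_{t+1},x_t)\le f_t(x_t)-c_t\le f_t(x_t).
\]
Hence the segment from $x_t$ to $x_{t+1}$ lies in the sublevel set associated with $s_t$, and $L_th-f_t$ is convex on it. Together with \eqref{eq_exp}, this yields
\[
L_tD_h(x_{t+1},x_t)\ge f_t(x_{t+1})-f_t(x_t)+r_t\ge r_t-\log(1+r_t).
\]
With $u=\eta L_t\in(0,1)$, it follows that
\[
c_t\le\max_{r\ge0}\Big\{r-\frac{r-\log(1+r)}{u}\Big\}=\psi(u),
\]
where the maximum is attained at $r=u/(1-u)$.
\end{proof}

A single $s_t$ may be very large. The second lemma bounds their average.

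\begin{lemma}\label{lem_average}
We have $\frac1T\sum_{t=1}^Ts_t\le1+\psi(L\eta)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq_exp} with $y=x_1$, and then \eqref{eq_linear} with $x=x_1$:
\[
\sum_{t=1}^Ts_t\le T+\sum_{t=1}^T\ip{g_t,x_t-x_1}\le T+\sum_{t=1}^Tc_t .
\]
By Lemma~\ref{lem_step}, each $c_t$ is at most $\psi(L\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Put $u=L\eta$. As $\psi(v)/v$ is increasing, Lemma~\ref{lem_step} gives $c_t\le\psi(u)\ell(s_t)/L$. As $\ell$ is positive and concave, $\ell(s)\le Ks$ for $s\ge1$. By Jensen's inequality and Lemma~\ref{lem_average},
\[
\frac1T\sum_{t=1}^Tc_t\le\frac{\psi(u)}L\,\ell\big(1+\psi(u)\big)\le\frac KL\,\psi(u)\big(1+\psi(u)\big).
\]
We have $1+\psi(u)\le(1-u)^{-1/2}$: after the substitution $1-u=\eu^{-2y}$, this is $y\le\sinh y$. Therefore
\[
\psi(u)\big(1+\psi(u)\big)\le\frac{1-\sqrt{1-u}}{1-u}=\frac{u}{(1-u)(1+\sqrt{1-u})}.
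\]
Inserting these bounds in \eqref{eq_linear} proves the first claim. For the stated $\eta$, we have $D/\eta=\sqrt{TKD}+LD$ and $TK\eta/(1-L\eta)=\sqrt{TKD}$, which proves \eqref{eq_tuned}.
\end{proof}

\subsection{Unbounded Profiles and Optimality}

In \eqref{eq_tuned}, $L$ no longer multiplies $T$. It can thus be removed by running OMD on the smaller set $\X_\gamma:=(1-\gamma)\X+\gamma x_1$.

\begin{corollary}\label{cor_power}
Let $\X$ be compact, with $D_h(\cdot,x_1)\le D$ on $\X$ for some $D>0$. Let the losses be exp-concave with profile $\ell$, and put $\kappa:=\ell(1)$. Suppose that one of the following holds.
\begin{enumerate}
\item The profile is concave. In this case, set $\beta:=1$.
\item The profile is $\kappa s^\alpha$ with $\alpha\in(1,2]$. In this case, set $\beta:=\alpha$.
\end{enumerate}
Let $T\ge8\kappa D$ and $\gamma:=(\kappa D/T)^{1/(1+\beta)}$. Then OMD on $\X_\gamma$ with $\eta=D/(2\gamma T)$ satisfies, against all of $\X$,
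\[
R_T\le5\,(\kappa D)^{1/(1+\beta)}\,T^{\beta/(1+\beta)} .
\]
\end{corollary}

For the profile $\kappa s^\alpha$, the same reduction applied to \eqref{eq_old} gives only $T^{(1+\alpha)/(2+\alpha)}$, which is polynomially worse for every $\alpha>0$. As an example, consider OPS with $h(x)=-4\sum_i\sqrt{x(i)}$ and $x_1=e/d$. Here $\alpha=1/2$, $\kappa=\sqrt d$, and we may take $D=4\sqrt d$. So $R_T\le10\sqrt{Td}$ for $T\ge32d$, with no logarithmic factor.

The corollary is optimal in all of $\kappa$, $D$, and $T$, even for self-concordant barriers.

\begin{theorem}\label{thm_lower}
Let $\alpha\in[0,2]$, $\beta:=\max\{\alpha,1\}$, and $\kappa,D>0$ with $16\le\kappa D\le T/8$. There exist a compact convex $\X$, a Legendre $h$, a point $x_1$ with $D_h(\cdot,x_1)\le D$ on $\X$, and a family of $1$-self-concordant barriers with profile $\kappa s^\alpha$, with the following property. Against any strategy of Learner, some sequence of losses from the family forces
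\[
R_T\ge\frac1{600}(\kappa D)^{1/(1+\beta)}\,T^{\beta/(1+\beta)} .
\]
For a randomized strategy, the bound holds in expectation.
\end{theorem}

The proofs are in Appendices~\ref{app_power} and~\ref{app_lower}. The dimension of $\X$ in Theorem~\ref{thm_lower} grows with $T$. This is necessary, since exp-concave losses admit logarithmic regret in any fixed dimension \citep{HAK}.

\subsection{\EG{}}

Algorithm~\ref{alg_eg} recalls the method of Helmbold et al.\ \citep{HSSW}. The points $\hat x_t$ are the OMD iterates for the negative Shannon entropy and the losses $\hat f_t(x):=-\log\ip{\hat a_t,x}$.

\begin{algorithm}[ht]
\caption{\EG{}, with parameters $\eta>0$ and $\gamma\in(0,1)$.}\label{alg_eg}
\begin{algorithmic}[1]
\STATE $\hat x_1\leftarrow e/d$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t=(1-\gamma)\hat x_t+\gamma e/d$ and observe $a_t$.
\STATE $\hat a_t\leftarrow(1-\gamma/d)a_t+\gamma e/d$.
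\STATE Define $\hat x_{t+1}\in\Delta$ by $\hat x_{t+1}(i)\propto\hat x_t(i)\exp\big(\eta\hat a_t(i)/\ip{\hat a_t,\hat x_t}\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_eg}
For every $T$, \EG{} with
\[
\gamma=\frac{\sqrt{d\log d}}{\sqrt T+\sqrt{d\log d}},\qquad
\eta=\frac{\sqrt{\log d}}{2\sqrt{Td}+d\sqrt{\log d}}
\]
satisfies $R_T\le4\sqrt{Td\log d}+d\log d$. Conversely, let $T\ge d\log d$. For any $\eta>0$ and $\gamma\in(0,1)$, there are $a_1,\dots,a_T$ on which \EG{} has $R_T\ge\sqrt{Td\log d}/84$.
\end{theorem}

So \EG{} matches the guarantee of Soft-Bayes once its parameters are retuned. The reason is that the losses $\hat f_t$ have $L=d/\gamma$ but $K=d$. The proof is in Appendix~\ref{app_eg}.

\subsection{Q-RD-OMD}

We seek a mirror map that avoids logarithmic factors and is cheap to approximate. We use a difference of two resolvents (RD). For $Y\succ0$, define
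\[
P:=Y^{-1},\quad Q:=(Y+dI)^{-1},\quad X:=P-Q,\quad \Psi(Y):=\log\det(I+dY^{-1}).
\]
Then $\Psi\ge0$ and $\nabla\Psi(Y)=-X\prec0$.

To motivate the algorithm, consider the regularizer
\[
h(\rho)=\sup_{Y\succ0}\{-\tr(Y\rho)-\Psi(Y)\}.
\]
Exact OMD with $h$ plays $X$, adds $\eta\nabla f_t$ to $Y$, and adds a multiple of $I$ to $Y$ to restore $\tr X=1$. This $h$ is bounded on $\mathcal D_d$, so the logarithmic losses are not uniformly smooth relative to it. They do have the concave profile $1+2s$, by the computation in \eqref{eq_hessian} below. This is the situation of Corollary~\ref{cor_power}.

Our algorithm approximates $P$ and $Q$ with the following data structure, which we call a \emph{tracker}. Call an update $Y\leftarrow Y+H$ \emph{$\eps$-small} if $H$ is Hermitian and $\|Y^{-1/2}HY^{-1/2}\|_1\le\eps$. The rank of $H$ is not restricted.

\begin{lemma}\label{lem_tracker}
Let $\eps\in(0,1/2]$ and $\delta\in(0,1)$. Let $Y$ start at a positive multiple of $I$ and undergo adaptively chosen updates. There is a randomized procedure with $O(d^2)$ memory that maintains an explicit matrix $Z$ such that, with probability at least $1-\delta$, the following hold for as long as all updates are $\eps$-small.
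\begin{enumerate}
\item Initially and after each update, $(1-\eps)Y^{-1}\preceq Z\preceq(1+\eps)Y^{-1}$.
\item For every $n$, the first $n$ updates take $O(nd^2\log(dn/\delta))$ time.
\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
\caption{Q-RD-OMD, with parameters $\eta\in(0,1/50]$ and $\delta\in(0,1)$.}\label{alg_q}
\begin{algorithmic}[1]
\STATE $\eps\leftarrow3\eta$ and $Y\leftarrow dI$.
\STATE Start trackers for $Y$ and $Y+dI$, with parameters $\eps$ and $\delta/2$. Pass every later change of $Y$ to both, and denote their current outputs by $\hat P$ and $\hat Q$.
\STATE Throughout, let $\hat X:=\hat P/(1-\eps)-\hat Q/(1+\eps)+\eps I/d$.
\FOR{$t=1,\dots,T$}
\STATE While $\tr\hat X>1$, perform the \emph{shift} $Y\leftarrow Y+\eta I$.
\STATE Play $\rho_t=\hat X/\tr\hat X$ and observe $A_t$.
\STATE $G_t\leftarrow A_t/\tr(A_t\rho_t)$, \ $s_t\leftarrow\tr(G_t)/d$, \ $n_t\leftarrow\lceil1+s_t\rceil$.
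\STATE Repeat $n_t$ times: $Y\leftarrow Y-(\eta/n_t)G_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_q}
Let $T\ge d$ and $\eta=\min\{1/50,\sqrt{d/(20T)}\}$. Against any adaptive Reality, with probability at least $1-\delta$, Algorithm~\ref{alg_q} plays density matrices, satisfies
\[
R_T\le23\sqrt{Td}+125d=O(\sqrt{Td}),
\]
and uses $O(Td^2\log(T/\delta))$ total time and $O(d^2)$ memory.
\end{theorem}

Note that $s_t=\eu^{f_t(\rho_t)-f_t(I/d)}$ is the quantity of Lemma~\ref{lem_average}. Here its average controls the running time. Because the iterates are inexact, we analyze the algorithm directly in the variable $Y$. Lemma~\ref{lem_tracker} and Theorem~\ref{thm_q} are proved in Appendices~\ref{app_tracker} and~\ref{app_q}.

\section{Concluding Remarks}

For exp-concave losses with a concave profile, the leading term in the regret of OMD is governed by smoothness at the level of the initial point. This determines the worst-case rate of \EG{}. It also admits bounded regularizers, one of which gives a nearly linear-time method for learning quantum states.

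The guarantee of Theorem~\ref{thm_q} is amortized and randomized, and we have not studied finite precision. We do not know whether a deterministic or worst-case $\tilde O(d^2)$ bound per round is possible. When $T$ is much larger than $d^3$, the more expensive Q-VB-FTRL still has the smaller regret bound.

\begin{thebibliography}{99}\small
\bibitem{AL} Z.~Allen-Zhu and Y.~Li. Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. ICML, 2017.
\bibitem{ALO} Z.~Allen-Zhu, Z.~Liao, and L.~Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. STOC, 2015.
\bibitem{BSS} J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem{BBT} H.~Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity. \emph{Math. Oper. Res.}, 2017.
\bibitem{BFR} B.~Bilodeau, D.~Foster, and D.~Roy. Tight bounds on minimax regret under logarithmic loss via self-concordance. ICML, 2020.
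\bibitem{BN} R.~Byrd and J.~Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.}, 1989.
\bibitem{CDST} Y.~Carmon, J.~Duchi, A.~Sidford, and K.~Tian. A rank-1 sketch for matrix multiplicative weights. COLT, 2019.
\bibitem{Cover} T.~Cover and E.~Ordentlich. Universal portfolios with side information. \emph{IEEE Trans. Inf. Theory}, 1996.
\bibitem{HAK} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Mach. Learn.}, 2007.
\bibitem{HSSW} D.~Helmbold, R.~Schapire, Y.~Singer, and M.~Warmuth. On-line portfolio selection using multiplicative updates. \emph{Math. Finance}, 1998.
\bibitem{JOG} R.~J\'ez\'equel, D.~Ostrovskii, and P.~Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932.
\bibitem{JKLPS} H.~Jiang, T.~Kathuria, Y.~T.~Lee, S.~Padmanabhan, and Z.~Song. A faster interior point method for semidefinite programming. FOCS, 2020.
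\bibitem{JSS} V.~Jouanne, M.~L.~Santoni, and M.~L.~Scullin. Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058.
\bibitem{KW} J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, 1992.
\bibitem{LS} Y.~T.~Lee and A.~Sidford. Efficient inverse maintenance and faster algorithms for linear programming. FOCS, 2015.
\bibitem{LT} Y.-H.~Li and W.-F.~Tseng. Regret lower bound for online learning of quantum states with logarithmic loss, with applications to quantum state tomography and confidence sequences for matrix means. arXiv:2610.21273.
\bibitem{LHL} C.-M.~Lin, Y.-M.~Hsu, and Y.-H.~Li. Maximum-likelihood quantum state tomography by Soft-Bayes. Preprint, 2021.
\bibitem{LFN} H.~Lu, R.~Freund, and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 2018.
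\bibitem{Nesterov} Y.~Nesterov. Barrier subgradient method. \emph{Math. Program.}, 2011.
\bibitem{OLL} L.~Orseau, T.~Lattimore, and S.~Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. ALT, 2017.
\bibitem{RN} A.~Rodomanov and Y.~Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. \emph{SIAM J. Optim.}, 2021.
\bibitem{Shtarkov} Y.~Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inf. Transm.}, 1987.
\bibitem{SST} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
\bibitem{TCL} C.-E.~Tsai, H.-C.~Cheng, and Y.-H.~Li. Online self-concordant and relatively smooth minimization, with applications to online portfolio selection and learning quantum states. ALT, 2023. arXiv:2210.00997.
\bibitem{TCL2} C.-E.~Tsai, H.-C.~Cheng, and Y.-H.~Li. Fast minimization of expected logarithmic loss via stochastic dual averaging. AISTATS, 2024. arXiv:2311.02557.
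\bibitem{TLL} C.-E.~Tsai, Y.-T.~Lin, and Y.-H.~Li. Data-dependent bounds for online portfolio selection without Lipschitzness and smoothness. NeurIPS, 2023.
\bibitem{TCXL} W.-F.~Tseng, K.-C.~Chen, Z.-H.~Xiao, and Y.-H.~Li. Online learning of quantum states with logarithmic loss via VB-FTRL. ALT, 2025.
\bibitem{VB} S.~Vaswani and R.~Babanezhad. Armijo line-search can make (stochastic) gradient descent provably faster. ICML, 2025.
\bibitem{WHGS} C.~Wu, M.~Heidari, A.~Grama, and W.~Szpankowski. Precise regret bounds for log-loss via a truncated Bayesian algorithm. NeurIPS, 2022.
\bibitem{XZZ} Y.-F.~Xie, P.~Zhao, and Z.-H.~Zhou. Gradient-variation online learning under generalized smoothness. arXiv:2408.09074.
\bibitem{Yu} D.~Yu, W.~Jiang, H.~Tao, Y.~Wan, and L.~Zhang. Mirror descent under generalized smoothness. arXiv:2502.00753.
\bibitem{ZHSJ} J.~Zhang, T.~He, S.~Sra, and A.~Jadbabaie. Why gradient clipping accelerates training. ICLR, 2020.
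\bibitem{ZPSH} Y.~Zhou, V.~Portella, M.~Schmidt, and N.~Harvey. Regret bounds without Lipschitz continuity: Online learning with relative-Lipschitz losses. NeurIPS, 2020.
\bibitem{ZAK} J.~Zimmert, N.~Agarwal, and S.~Kale. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. COLT, 2022.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop_profile}}\label{app_profile}

Put $g=a/\ip{a,x}$. Then $g\ge0$, $\sum_ig(i)x(i)=1$, and $\sum_ig(i)=ds$. By the Cauchy--Schwarz inequality,
\[
\ip{v,\nabla^2f(x)v}=\ip{g,v}^2\le\Big(\sum_ig(i)^2x(i)^{2-\alpha}\Big)\ip{v,\nabla^2h(x)v}.
\]
By H\"older's inequality, the sum in parentheses is at most
\[
\Big(\sum_ig(i)^2x(i)^2\Big)^{1-\alpha/2}\Big(\sum_ig(i)^2\Big)^{\alpha/2}\le(ds)^\alpha .
\]
For $\alpha=1$, that sum is also at most $\|g\|_\infty$. \qed

\section{Proof of Corollary~\ref{cor_power}}\label{app_power}

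The assumption on $T$ gives $\gamma\le1/2$. For $x\in\X$, put $x^\gamma=(1-\gamma)x+\gamma x_1\in\X^\circ$. Exp-concavity gives
\begin{equation}\label{eq_mix}
\eu^{-f_t(x^\gamma)}\ge(1-\gamma)\eu^{-f_t(x)}+\gamma\eu^{-f_t(x_1)}.
\end{equation}
Hence $f_t\le f_t(x_1)+\log(1/\gamma)$ on $\X_\gamma$. In both cases $\ell(1/\gamma)\le L:=\kappa\gamma^{-\beta}$, so the losses are $L$-smooth relative to $h$ on $\X_\gamma$.

In the second case, $s\mapsto\kappa\gamma^{1-\alpha}s$ is a profile on $\X_\gamma$. Indeed, it is at least $\kappa s^\alpha$ for $s\le1/\gamma$ and at least $L$ for $s\ge1/\gamma$. So in both cases there is a concave profile on $\X_\gamma$ with $K=\kappa\gamma^{1-\beta}$.

Since $\kappa D=\gamma^{1+\beta}T$, we have $\sqrt{TKD}=LD=\gamma T$. The stated $\eta$ is therefore the tuned rate of Theorem~\ref{thm_main}, and $R_T(x^\gamma)\le3\gamma T$. By \eqref{eq_mix} again, $f_t(x^\gamma)\le f_t(x)-\log(1-\gamma)\le f_t(x)+2\gamma$. Thus $R_T(x)\le5\gamma T$. \qed

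\section{Proof of Theorem~\ref{thm_lower}}\label{app_lower}

Let $\gamma=(\kappa D/T)^{1/(1+\beta)}\le1/2$. We must force a regret of $\gamma T/600$. Set
\[
(m,\theta)=\begin{cases}(4,\ \gamma/2),&\alpha\le1,\\(\lceil2/\gamma\rceil,\ 1/3),&\alpha>1,\end{cases}
\qquad n=\lfloor T/m\rfloor .
\]
In both cases,
\[
4\le m\le3/\gamma,\qquad\theta^2\le(\gamma m)^{1+\beta}/32,\qquad\theta/m\ge\gamma/9 .
\]
As $\gamma T\ge\kappa D\ge16$, we have $T\ge m$, and so $n\ge T/(2m)$.

\subsection{The Instance}
Write $x=(y,z)\in\mathbb R\times\mathbb R^n$, and let
\[
\X=\Big[\frac1m,\frac14\Big]\times\Big[0,\frac\theta m\Big]^n,\quad x_1=\Big(\frac14,0\Big),\quad
h(x)=\frac{32}{\kappa}\Big(y\log y+\frac{m^{2-\beta}}2\|z\|_2^2\Big).
\]
On $\X$ we have $y\log(4y)-y+1/4\le1/4$. Hence
\[
\kappa D_h(x,x_1)\le8+16\,\theta^2Tm^{-1-\beta}\le8+\kappa D/2\le\kappa D .
\]
Let $p_i(x)=y+z(i)\in[1/m,1/2]$. The family consists of $-\log p_i$ and $-\log(1-p_i)$ for $1\le i\le n$, together with the zero function. Each is the negative logarithm of a positive affine function.

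We now check the profile. Write $s=\eu^{f(x)-f(x_1)}$, take a direction $v=(v_0,\dots,v_n)$, and abbreviate $p=p_i(x)$. It suffices to show that
\begin{equation}\label{eq_check}
\ip{v,\nabla^2f(x)v}\le32s^\alpha\big(v_0^2/y+m^{2-\beta}v_i^2\big).
\end{equation}
Note that $1/y\ge1$ and $m^{2-\beta}\ge1$.
\begin{itemize}
\item Let $f=-\log(1-p_i)$. The left side is at most $8(v_0^2+v_i^2)$, while $s\ge3/4$ gives $s^\alpha\ge9/16$.
\item Let $f=-\log p_i$ and $\alpha\le1$. Then $y=1/4$ and $s=1/(4p)\le1$. The left side is at most $2p^{-2}(v_0^2+v_i^2)$, and $2p^{-2}=32s^2\le32s^\alpha$.
\item Let $f=-\log p_i$ and $\alpha>1$. Then $2p^{-2}=2\cdot4^\alpha s^\alpha p^{\alpha-2}\le32s^\alpha p^{\alpha-2}$. Moreover, $p^{\alpha-2}\le1/p\le1/y$ and $p^{\alpha-2}\le m^{2-\alpha}$.
\end{itemize}
In each case \eqref{eq_check} follows.

\subsection{The Regret}
Use $n$ blocks of $m$ rounds, and the zero loss in the remaining rounds. In each round of block $i$, Reality chooses a bit. The loss is $-\log p_i$ if the bit is $1$, and $-\log(1-p_i)$ otherwise.

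A deterministic strategy defines a probability distribution $q$ on $\{0,1\}^{nm}$, and its total loss on a string $b$ is $-\log q(b)$. Likewise, a comparator with $y=1/m$ and $z\in\{0,\theta/m\}^n$ has loss $-\log q_z(b)$ for a product distribution $q_z$. The entries of $z$ can be chosen separately for each block, so
\[
\sum_b\max_zq_z(b)=(1+\tau)^n .
\]
Here $\tau$ is the total variation distance between $m$ independent bits of mean $1/m$ and $m$ independent bits of mean $(1+\theta)/m$. Considering the all-zero string, we get
\[
\tau\ge\Big(1-\frac1m\Big)^m-\Big(1-\frac{1+\theta}m\Big)^m\ge\theta\Big(1-\frac2m\Big)^{m-1}\ge\frac\theta{16}.
\]
Since $\sum_bq(b)=1$, some $b$ has $\max_zq_z(b)\ge(1+\tau)^nq(b)$. On that string,
\[
R_T\ge n\log\Big(1+\frac\theta{16}\Big)\ge\frac{n\theta}{32}\ge\frac{T\theta}{64m}\ge\frac{\gamma T}{576}.
\]
For a randomized strategy, apply this to the strategy that plays the mean of $x_t$ on each fixed string, and use Jensen's inequality. \qed

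\section{Proof of Theorem~\ref{thm_eg}}\label{app_eg}

\subsection{Upper Bound}
The entries of $\hat a_t$ lie in $[\gamma/d,1]$. By Proposition~\ref{prop_profile} with $\alpha=1$, the loss $\hat f_t$ is $(d/\gamma)$-smooth relative to the negative entropy and has profile $\ell(s)=ds$. Also, $D_h(x,e/d)\le\log d$ on $\Delta$. The stated $\eta$ is the tuned rate of Theorem~\ref{thm_main} for $K=d$, $L=d/\gamma$, and $D=\log d$. Hence
\[
\sum_{t=1}^T\big(\hat f_t(\hat x_t)-\hat f_t(x)\big)\le2\sqrt{Td\log d}+\frac{d\log d}{\gamma}=3\sqrt{Td\log d}+d\log d .
\]
We return to the original losses as in \citep{HSSW}. Since $\hat a_t\ge a_t$ entrywise, $\hat f_t(x)\le f_t(x)$. Since $\ip{a_t,e}\ge1$,
\[
\ip{a_t,x_t}\ge(1-\gamma)\ip{a_t,\hat x_t}+\gamma/d\ge(1-\gamma)\ip{\hat a_t,\hat x_t}.
\]
So the regret increases by at most $-T\log(1-\gamma)\le T\gamma/(1-\gamma)=\sqrt{Td\log d}$.

\subsection{Lower Bound}
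Put $S=\sqrt{Td\log d}\le T$ and $\eta_0=\sqrt{\log d/(Td)}$. Since $T$ is an integer and $d\ge2$, the assumption also gives $T\ge d$. There are three cases.

\paragraph{Case 1: $\gamma>1/2$.}
Take $a_t=e_1$. Then $x_t(1)\le1-\gamma/2\le3/4$, so $R_T(e_1)\ge T/4\ge S/4$.

\paragraph{Case 2: $\eta\le\eta_0$.}
Take $a_t=(1,1/2,\dots,1/2)$. The entries of $\hat a_t$ lie in $[1/2,1]$, so each $\log(\hat x_t(1)/\hat x_t(j))$ grows by at most $\eta$ per round. For $t\le1+(\log d)/\eta$, it follows that $\hat x_t(1)\le d/(2d-1)\le2/3$. Then $x_t(1)\le2/3$ and $f_t(x_t)\ge-\log(5/6)\ge1/6$. All losses are non-negative and $f_t(e_1)=0$. Hence
\[
R_T(e_1)\ge\tfrac16\min\{T,(\log d)/\eta\}\ge S/6 .
\]

\paragraph{Case 3: $\gamma\le1/2$ and $\eta>\eta_0$.}
Take $a_t=e_{i_t}$, where $i_t$ minimizes $\hat x_t(i)$. Write $\hat x_t\propto w_t$, where $w_1=e$ and round $t$ changes only the entry $i_t$. That entry is multiplied by
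\[
\exp\Big(\frac{\eta(1-\gamma/d)}{(1-\gamma/d)\hat x_t(i_t)+\gamma/d}\Big)\ge1+b,\qquad b:=\frac{\eta d}2,
\]
where we used $\hat x_t(i_t)\le1/d$ and $\gamma\le1/2$.

Let $\mu_t=\min_iw_t(i)$, $W_t=\sum_iw_t(i)$, and $m_t=d\mu_t/W_t\in(0,1]$. The sequence $\mu_t$ is non-decreasing. Let $k=\lfloor d/2\rfloor\ge d/3$. At least $d-k$ entries are unchanged from time $t$ to time $t+k$, so
\[
W_t\ge(d-k)\mu_{t+k}+k\mu_t\ge\frac d2(\mu_{t+k}+\mu_t)\ge d\sqrt{\mu_t\mu_{t+k}} .
\]
Each of these $k$ rounds adds at least $b\mu_t$ to the total weight, so $W_{t+k}\ge d\mu_t(1+b/3)$. The two bounds together give $m_t^2m_{t+k}\le3/(3+b)$. Therefore
\[
2(1-m_t)+(1-m_{t+k})\ge1-m_t^2m_{t+k}\ge\frac b{3+b}.
\]
Sum over $1\le t\le T-k$ and use $T-k\ge T/2$. This gives $\sum_{t=1}^T(1-m_t)\ge Tb/(6(3+b))$.

The regret against $e/d$ in round $t$ is $-\log((1-\gamma)m_t+\gamma)\ge(1-m_t)/2$. Since $\eta_0d=S/T\le1$, we conclude that
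\[
R_T(e/d)\ge\frac T{12}\cdot\frac{\eta d}{6+\eta d}\ge\frac T{12}\cdot\frac{\eta_0d}7=\frac S{84}.
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem_tracker}}\label{app_tracker}

We store $Y$, an invertible matrix $B$, and $Z=BB^*$. Initially $B=Y^{-1/2}$, a multiple of $I$. Let $E:=B^*YB-I$. This matrix is never formed, but it can be applied to a vector in $O(d^2)$ time. The matrices $B^*YB$ and $Y^{1/2}ZY^{1/2}$ have the same eigenvalues, so the first claim of the lemma is equivalent to $\|E\|\le\eps$.

\subsection{Finding a Direction of Large Error}
A \emph{probe} returns a unit vector $v$, and \emph{succeeds} if $|v^*Ev|\ge\|E\|/2$. The $j$-th probe draws a fresh $z$ uniformly from the unit sphere of $\mathbb C^d$ and sets $q=\lceil\log_4(2dj^2/\delta)\rceil$. If $E^{q+1}z=0$, it returns $z$. Almost surely this happens only when $E=0$, in which case the probe succeeds. Otherwise it computes
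\[
u=\frac{E^qz}{\|E^qz\|_2},\qquad w=\frac{Eu}{\|Eu\|_2}.
\]
It normalizes the non-zero vectors among $u+w$ and $u-w$, and returns one with the largest $|v^*Ev|$. The cost is $O(qd^2)$.

We have $\|u+w\|_2^2+\|u-w\|_2^2=4$ and
\[
(u+w)^*E(u+w)-(u-w)^*E(u-w)=4\|Eu\|_2 .
\]
Hence $|v^*Ev|\ge\|Eu\|_2$. By the Cauchy--Schwarz inequality, the ratio $\|E^{k+1}z\|_2/\|E^kz\|_2$ is non-decreasing in $k$. If $u_1$ is a unit eigenvector of $E$ whose eigenvalue has modulus $\|E\|$, it follows that
\[
\|Eu\|_2\ge\|E^qz\|_2^{1/q}\ge\|E\|\,|u_1^*z|^{1/q}.
\]
Given the past, $|u_1^*z|^2$ has the $\mathrm{Beta}(1,d-1)$ distribution. It is below $4^{-q}$ with probability at most $d4^{-q}\le\delta/(2j^2)$. So all probes succeed with probability at least $1-\delta$. We work on this event.

\subsection{Correcting the Error}
After each update of $Y$, run a probe and compute $\mu=v^*B^*YBv>0$. If $|\mu-1|\le\eps/2$, stop; in this case $\|E\|\le\eps$, as required. Otherwise make the \emph{correction}
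\[
Z\leftarrow Z+(\mu^{-1}-1)(Bv)(Bv)^*,\qquad B\leftarrow B+(\mu^{-1/2}-1)(Bv)v^*,
\]
and probe again. A correction costs $O(d^2)$, keeps $B$ invertible, and preserves $Z=BB^*$.

To count the corrections, consider
\[
\Phi:=\tr(YZ)-\log\det(YZ)-d .
\]
It starts at zero, and it is non-negative because $YZ$ has positive eigenvalues. A correction adds $1-\mu$ to $\tr(YZ)$ and divides $\det Z$ by $\mu$. It thus decreases $\Phi$ by
\[
\mu-1-\log\mu\ge\frac{(\eps/2)^2}{2(1+\eps/2)}\ge\frac{\eps^2}{10}.
\]
Next, consider an $\eps$-small update, and put $\tilde H=Y^{-1/2}HY^{-1/2}$. Just before the update, $\|Y^{1/2}ZY^{1/2}-I\|\le\eps$. The update increases $\Phi$ by
\[
\tr\big(\tilde H(Y^{1/2}ZY^{1/2}-I)\big)+\big(\tr\tilde H-\log\det(I+\tilde H)\big)
\le\eps\|\tilde H\|_1+\tr(\tilde H^2)\le2\eps^2 .
\]
Here we used $\lambda-\log(1+\lambda)\le\lambda^2$ for $|\lambda|\le1/2$.

Thus the first $n$ updates cause at most $20n$ corrections and $21n$ probes. This proves the time bound. \qed

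\section{Proof of Theorem~\ref{thm_q}}\label{app_q}

We work on the event that both trackers behave as in Lemma~\ref{lem_tracker}. It has probability at least $1-\delta$. We show, by induction over the updates, that
\begin{equation}\label{eq_invariant}
Y\succ0,\qquad\tr P\le3,\qquad\text{all updates so far are $\eps$-small for both trackers.}
\end{equation}
Initially $\tr P=1$. Every update $H$ is positive or negative semidefinite, and $Q\preceq P$. So $H$ is $\eps$-small for both trackers whenever $|\tr(HP)|\le\eps$. We will also use $Q\preceq I/d$, which gives $\tr Q\le1$.

Put $\nu=(1+\eps)/(1-\eps)$. While \eqref{eq_invariant} holds, we have
\[
P\preceq\frac{\hat P}{1-\eps}\preceq\nu P,\qquad\frac Q\nu\preceq\frac{\hat Q}{1+\eps}\preceq Q .
\]
Consequently,
\begin{equation}\label{eq_sandwich}
X+\frac{\eps}dI\preceq\hat X\preceq\nu X+(\nu-\nu^{-1})Q+\frac\eps dI .
\end{equation}
In particular, $\hat X\succ0$ and $\rho_t\in\mathcal D_d$.

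\subsection{A Shift}
For $H=\eta I$, we have $\tr(HP)\le3\eta=\eps$, and the shift decreases $P$. So \eqref{eq_invariant} is preserved.

A shift occurs only if $\tr\hat X>1$. By \eqref{eq_sandwich} and $\nu^{-1}\ge1-2\eps$, this implies
\[
\tr X\ge(1-\eps)\nu^{-1}-1+\nu^{-2}\ge1-7\eps .
\]
The eigenvalues of $X$ are $\phi(y)=d/(y(y+d))$, where $y$ ranges over the eigenvalues of $Y$. By \eqref{eq_invariant}, $y\ge1/3$, so $\phi(y+\theta)\ge\phi(y)/(1+3\theta)^2$ for $\theta\ge0$. Since $\nabla\Psi=-X$,
\begin{equation}\label{eq_shift}
\Psi(Y)-\Psi(Y+\eta I)\ge\tr X\int_0^\eta\frac{\mathrm d\theta}{(1+3\theta)^2}\ge\eta\,\frac{1-7\eps}{1+\eps}\ge\eta(1-24\eta).
\end{equation}
As $\Psi\ge0$, the loop of shifts terminates.

\subsection{A Loss}
Let $Y,P,Q,X$ denote the values at the moment $\rho_t$ is played. Write $G=G_t$, $\xi=\tr(GX)>0$, and $p=\tr(GP)$. Since $\tr\hat X\le1$, we have $\rho_t\succeq\hat X\succeq X+\eps I/d$. With $\tr(G\rho_t)=1$ and $P=X+Q$, this gives
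\begin{equation}\label{eq_play}
\xi+\eps s_t\le1,\qquad p\le\xi+s_t,\qquad\tr P\le2 .
\end{equation}
In particular, $p\le1+s_t\le n_t$. Also $\eps p\le1$, that is, $\eta p\le1/3$.

For $\theta\in[0,\eta]$, let $Y_\theta=Y-\theta G$, and define $P_\theta,Q_\theta,X_\theta$ from $Y_\theta$. Since $G\preceq pY$,
\[
Y_\theta\succeq(1-\theta p)Y\succ0,\qquad P_\theta\preceq\frac P{1-\theta p}\preceq\frac32P .
\]
Hence $\tr P_\theta\le3$ and $(\eta/n_t)\tr(GP_\theta)\le3\eta/2\le\eps$. So all $n_t$ updates preserve \eqref{eq_invariant}, which completes the induction.

We next bound the increase of $\Psi$. Let $\zeta(\theta):=\frac{\mathrm d}{\mathrm d\theta}\Psi(Y_\theta)=\tr(GX_\theta)$. Then
\begin{equation}\label{eq_hessian}
\begin{aligned}
\zeta'(\theta)&=\tr(GP_\theta GP_\theta)-\tr(GQ_\theta GQ_\theta)\\
&=\tr\big(GX_\theta G(P_\theta+Q_\theta)\big)\le\tr(GX_\theta)\,\tr\big(G(P_\theta+Q_\theta)\big).
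\end{aligned}
\end{equation}
The last step applies $\tr(UV)\le\tr U\tr V$ to the positive semidefinite matrices $U=G^{1/2}X_\theta G^{1/2}$ and $V=G^{1/2}(P_\theta+Q_\theta)G^{1/2}$.

It follows that $\zeta'(\theta)\le2p\,\zeta(\theta)/(1-\theta p)$, and so $\zeta(\theta)\le\xi/(1-\theta p)^2$. By \eqref{eq_play} and $\eta\le\eps$, we have $1-\eta p\ge1-\eps s_t-\eta\xi\ge(1-\eta)\xi$. Integrating $\zeta$ now gives
\begin{equation}\label{eq_loss}
\Psi(Y-\eta G)-\Psi(Y)\le\frac{\eta\xi}{1-\eta p}\le\frac\eta{1-\eta}.
\end{equation}

\subsection{Regret and Running Time}
Let $N$ be the number of shifts in all $T$ rounds. The potential $\Psi$ starts at $d\log2$ and stays non-negative. By \eqref{eq_shift} and \eqref{eq_loss},
\[
N\eta(1-24\eta)\le d\log2+\frac{T\eta}{1-\eta}.
\]
For $\eta\le1/50$, we have $(1-\eta)(1-24\eta)\ge1-25\eta\ge1/(1+50\eta)\ge1/2$. Hence
\[
N\le\frac{3d}{2\eta}+(1+50\eta)T .
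\]
The final value of $Y$ is $(d+\eta N)I-\eta\sum_tG_t$, and it is positive definite. Therefore
\begin{equation}\label{eq_sum}
\sum_{t=1}^TG_t\preceq\Big(\frac d\eta+N\Big)I\preceq(T+\bar R)I,\qquad\bar R:=\frac{5d}{2\eta}+50\eta T .
\end{equation}
For the stated $\eta$, we have $\bar R\le2\sqrt{125\,Td}+125d\le23\sqrt{Td}+125d$. For every $\rho\in\mathcal D_d$, \eqref{eq_sum} gives
\[
R_T(\rho)=\sum_{t=1}^T\log\tr(G_t\rho)\le\sum_{t=1}^T\big(\tr(G_t\rho)-1\big)\le\bar R .
\]

Taking the trace in \eqref{eq_sum} gives $\sum_ts_t\le T+\bar R$, the counterpart of Lemma~\ref{lem_average}. Since $T\ge d$, the number of updates of $Y$ is
\[
N+\sum_{t=1}^Tn_t\le4T+2\bar R=O(T).
\]
By Lemma~\ref{lem_tracker}, the trackers take $O(Td^2\log(T/\delta))$ time in total. All other work takes $O(d^2)$ time per update and per round, and only a constant number of $d\times d$ matrices are stored. \qed

\end{document}
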